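# Symmetry Breaking in Maximum Correntropy Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bounded symmetric noise, regression with the correntropy induced loss learns the regression function $f_\rho$ when the scale parameter exceeds a threshold. This paper asks what is learned below the threshold, where the risk can have two minimizers $f_\rho\pm a$. We answer the question for balls of $L$-Lipschitz functions on $[0,1]^d$ and $m$ observations, in the range $L=o(m^{1/d})$. There is a phase transition, at $L\asymp m^{1/2}$ for $d=1$ and at $L\asymp m^{1/2}(\log m)^{-3/4}$ for $d=2$. Below it, the estimator follows one of the two minimizers on almost the whole domain. Above it, the estimator alternates between them and converges weakly to $f_\rho$, for every scale parameter and every bounded symmetric noise density. For $d\ge3$ the second regime does not exist. The proofs treat the signs of the noise as a random field acting on the estimator.

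**Keywords:** correntropy, robust regression, non-convex loss, phase transition, statistical learning theory

## 1. Introduction and Motivation

Consider the data generation model
$$Y=f_\rho(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0. \tag{1}$$
Fix $\sigma>0$ and put $K(t)=e^{-t^2/\sigma^2}$. Given i.i.d. observations $\{(x_i,y_i)\}_{i=1}^m$, the maximum correntropy criterion for regression (MCCR) returns
$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m\sigma^2\big(1-K(y_i-f(x_i))\big). \tag{2}$$

Feng et al. (2015, Theorems 6 and 8) analyzed (2) for symmetric noise bounded by $M_0$ and $f_\rho\in\mathcal H$. They showed that MCCR has the same target as least squares, and that $f_{\mathbf z}$ converges to $f_\rho$, provided that $\sigma$ exceeds a threshold depending on $M_0$ and $\mathcal H$.

Robustness calls for a small $\sigma$, so it is natural to ask what happens below the threshold. There the regression function may cease to minimize the risk, and two *branches* $f_\rho+a$ and $f_\rho-a$ take its place. The symmetry of the noise forces them to tie exactly at every input, so only the sample can decide between them. We address two questions.

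- Does $f_{\mathbf z}$ make one decision for the whole domain, or different decisions in different places?
- Can $f_\rho$ still be recovered from $f_{\mathbf z}$ by averaging?

Both answers depend on the capacity of $\mathcal H$ and on the input dimension.

Section 2 states the results and compares them with earlier work. Section 3 collects two lemmas, and Sections 4 and 5 treat the two sides of the transition. Section 6 covers other robust losses, and Section 7 concludes.

## 2. Theoretical Results on the Transition and Discussions

### 2.1 Definitions and Assumptions

The first three assumptions are in force throughout.

**Assumption 1 (Design Assumption)** *The marginal $\rho_{\mathcal X}$ has a density on $\mathcal X=[0,1]^d$ bounded between two positive constants, and $f_\rho$ is $L_0$-Lipschitz.*

**Assumption 2 (Noise Assumption)** *Given $X=x$, the noise has a symmetric density $p_x$ supported in $[-M_0,M_0]$.*

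**Assumption 3 (Capacity Assumption)** *For a fixed $M\ge\|f_\rho\|_\infty+M_0$,*
$$\mathcal H=\{f:\|f\|_\infty\le M,\ \operatorname{Lip}(f)\le L\},$$
*where $L=L_m\to\infty$ and $L^d/m\to0$.*

**Assumption 4 (Two-Branch Assumption)** *The noise is independent of $X$. For some $a>0$, the even function $V(t)=\mathbb EK(\epsilon-t)$ is strictly increasing on $[0,a]$, and $V(t)<V(a)$ for $t>a$.*

Since $V$ is nonincreasing beyond $M_0$, we have $a\le M_0$.

**Definition 1** *The critical capacity is*
$$L_c=\begin{cases}m^{1/2},&d=1,\\ m^{1/2}(\log m)^{-3/4},&d=2,\\ m^{1/d},&d\ge3.\end{cases}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L^2_{\rho_{\mathcal X}}$. The estimator $f_{\mathbf z}$ is any measurable choice of a global minimizer in (2).

### 2.2 Theoretical Results

Below the critical capacity, the estimator selects one branch.

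**Theorem 2** *Let $d\ge1$ and let the Two-Branch Assumption hold. If $L/L_c\to0$, then in probability*
$$\min\big\{\|f_{\mathbf z}-f_\rho-a\|,\ \|f_{\mathbf z}-f_\rho+a\|\big\}\to0.$$

In particular $|\langle f_{\mathbf z}-f_\rho,1\rangle|\to a$, so even the mean of $f_\rho$ is estimated inconsistently. For $d\ge3$ this covers every sequence allowed by the Capacity Assumption. In lower dimensions there is a second regime, in which no condition on $\sigma$ is needed.

**Theorem 3** *Let $d\le2$ and let $\sigma>0$ be arbitrary. If $L/L_c\to\infty$, then for every $\varphi\in\mathcal L^2_{\rho_{\mathcal X}}$, in probability,*
$$\langle f_{\mathbf z}-f_\rho,\varphi\rangle\to0.$$

Let $\Pi_r$ replace a function by its Lebesgue averages over the grid cubes of side $1/r$.

**Corollary 4** *Under the conditions of Theorem 3, the following limits hold in probability.*

*(i) For some deterministic $r_m\to\infty$, which may depend on $\rho$, we have $\|\Pi_{r_m}f_{\mathbf z}-f_\rho\|_\infty\to0$.*

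*(ii) If the Two-Branch Assumption also holds, then $\|f_{\mathbf z}-f_\rho\|\to a$, and for every measurable $E\subset\mathcal X$,*
$$\rho_{\mathcal X}(E\cap\{f_{\mathbf z}>f_\rho\})\to\tfrac12\rho_{\mathcal X}(E).$$

### 2.3 Discussions and Comparisons

#### 2.3.1 When Two Branches Occur

By symmetry of the noise, $V'(t)$ has the sign of
$$\mathbb E\Big[e^{-\epsilon^2/\sigma^2}\cosh(2\epsilon t/\sigma^2)\big(\epsilon\tanh(2\epsilon t/\sigma^2)-t\big)\Big].$$
If $\sigma\ge\sqrt2M_0$, this is negative for all $t>0$, and there is only one branch.

If $\sigma<\sqrt2M_0$ and $\epsilon=\pm M_0$, then $V'$ has exactly three zeros, all simple. This persists when $|\epsilon|$ is uniform on $[M_0-\eta,M_0]$ with $\eta$ small, because $V$ changes little in $C^2$ and has no critical point outside $(-M_0,M_0)$. Thus Assumptions 2 and 4 can hold together exactly when $\sigma<\sqrt2M_0$. This is the classical bimodality criterion for normal mixtures.

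#### 2.3.2 The Critical Capacity

The following heuristic explains the role of the dimension. Switching branches on a region of diameter $r$ requires a transition layer of width about $1/L$, which costs about $r^{d-1}/L$ in risk. An imbalance among the noise signs in the region pays back about $(r^d/m)^{1/2}$. Large regions are the most profitable when $d=1$, and small ones when $d\ge3$. When $d=2$ all scales contribute, which produces the logarithm.

The usual excess risk bounds are too coarse for this comparison. At $d=1$ and $L=L_c$, for example, they have order $(L/m)^{2/3}=m^{-1/3}$, whereas a switch costs only $m^{-1/2}$.

#### 2.3.3 Comparisons with Related Studies

Later work on MCCR covers every fixed $\sigma$ under mixtures of symmetric stable noise (Feng and Ying, 2020), growing $\sigma$ under weak moment conditions (Feng, 2021), and vanishing $\sigma$ under a unique conditional mode (Feng et al., 2020). In each case the target is unique. Chen et al. (2016) allow several modes, but estimate the whole set of them, so no selection takes place. We know of no earlier result on how a nonparametric empirical risk minimizer resolves the tie studied here.

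The heuristic above is the one given by Imry and Ma (1975) for the random field Ising model. Their prediction was proved for $d\ge3$ by Imbrie (1985) and Bricmont and Kupiainen (1988), and for $d\le2$ by Aizenman and Wehr (1990). Continuum versions were studied by Dirr and Orlandi (2011) and Ried and Wagner (2024). The exponent $3/4$ goes back to the matching theorem of Leighton and Shor (1989), and Ding and Wirth (2023) showed that it governs the planar Ising model. These results do not apply directly to (2), where the disorder enters nonlinearly at random locations and $\mathcal H$ is not symmetric about $f_\rho$.

Our proof of Theorem 2 borrows from Ding and Zhuang (2024) the idea of reversing the disorder together with the configuration, as well as their use of Talagrand's comparison theorem. It also uses the coarse graining of Fisher et al. (1984) and a Gaussian estimate of Ding and Wirth.

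Our proof of Theorem 3 borrows the multiscale thin triangles of Ding and Wirth. They choose the triangles from the observed disorder and rely on monotonicity of the Ising model. For general planar systems, Dario et al. (2021) obtain bounds that are inverse powers of an iterated logarithm, which would not locate $L_c$. We draw the triangles independently of the data and tilt the law of the data instead.

## 3. Two Useful Lemmas

From now on a sample point is written $z=(x,\epsilon)$, its law is $\rho$, and $u=f_{\mathbf z}-f_\rho$. The constants $c,C>0$ depend only on $d,\sigma,M,\rho$. We take $m$ large, so that $L\ge2L_0$. Define
$$\mathcal D=\{v:\operatorname{Lip}(f_\rho+v)\le L\},\qquad \mathcal U=\{v:\|v\|_\infty\le2M,\ \operatorname{Lip}(v)\le2L\},$$
$$F(\mathbf z)=\max_{v\in\mathcal D}\frac1m\sum_{i=1}^mK(\epsilon_i-v(x_i)).$$
All responses lie in $[-M,M]$, so clipping $f_\rho+v$ to this interval cannot decrease the sum. Hence the maximum is attained at $u\in\mathcal D\cap\mathcal U$. Changing one sample point, or deleting its summand, changes $F$ by at most $1/m$.

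Put $\kappa=(L-L_0)/(L+L_0)$, so that $1-\kappa\le C/L$.

**Lemma 5** *The set $\mathcal D$ contains every $L/2$-Lipschitz function, and it contains $-\kappa v$ whenever it contains $v$. A continuous function that agrees at each point with one of finitely many members of $\mathcal D$ belongs to $\mathcal D$.*

**Proof** The first claim follows from $L_0\le L/2$. For the second, $f_\rho-\kappa v=(1+\kappa)f_\rho-\kappa(f_\rho+v)$ has Lipschitz constant at most $(1+\kappa)L_0+\kappa L=L$. For the third, the coincidence sets form a finite closed cover of any segment. Its endpoints are therefore joined by a finite monotone chain in which consecutive points share a coincidence set. Add the Lipschitz bounds along this chain. ■

Let $N$ be the power of two with $L\le N<2L$, and put $n=m/N^d\to\infty$. A *cell* is a closed grid cube of side $1/N$. Almost surely no input lies on a face of a cell. For a union of cells $E$, set
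$$\Delta(\Phi,E)=\sup_{v\in\mathcal U}\Big|\frac1m\sum_{x_i\in E}\Phi(z_i,v(x_i))-\int_{x\in E}\Phi(z,v(x))\,d\rho\Big|.$$

**Lemma 6** *Suppose that, for $|t|\le2M$, the function $\Phi(z,t)$ is bounded by $B$ and $B$-Lipschitz in $t$. For each $\eta\in(0,1)$ there are $c_\eta,n_\eta>0$, depending on $\Phi$ only through $B$, with the following property. If $n\ge n_\eta$ and $E$ has at most $k$ cells, then*
$$\operatorname{Prob}\{\Delta(\Phi,E)>\eta kN^{-d}\}\le e^{-c_\eta nk}.$$

**Proof** In this proof constants may depend on $B$. Divide each cell into $r^d$ equal subcubes. On $E$, each $v\in\mathcal U$ is within $C/r$ of one of at most $(Cr)^{r^dk}$ fixed functions that are constant on subcubes. For each of these, Bernstein's inequality bounds the probability of a deviation above $\eta kN^{-d}/2$ by $2e^{-c\eta^2nk}$.

Outside an event of probability $e^{-nk}$, the set $E$ contains at most $Cnk$ inputs. The approximation then contributes at most $CkN^{-d}/r$. Choose $r\ge2C/\eta$, and then take $n$ large enough to absorb the union bound. ■

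In particular $\mathbb E\Delta(\Phi,\mathcal X)\to0$, uniformly over such $\Phi$. Let $\Phi_0(z,t)=K(\epsilon-t)$. Under the Two-Branch Assumption, comparing $u$ with the constant $a$ gives $\int(V(a)-V(u))\,d\rho_{\mathcal X}\le2\Delta(\Phi_0,\mathcal X)$. Since $\pm a$ are the only maximizers of $V$ and $u$ is bounded,
$$\big\||u|-a\big\|\to0\quad\text{in probability}. \tag{3}$$

## 4. Deriving the Selection of One Branch

This section works under the conditions of Theorem 2. We show that a sign change of $u$ would allow $F$ to be increased by reversing the noise on a region. We then show that no reversal increases $F$ by that much.

### 4.1 Contours and Two Estimates

Fix $x,x'\in\mathcal X$. A *contour of size $k$* is a connected union $\Gamma$ of $k$ cells that meets every path in $\mathcal X$ from $x$ to $x'$. A *side* of $\Gamma$ is a set $A$ of at most $N^d/2$ cells obtained by taking some components of $\mathcal X\setminus\Gamma$, possibly none. Let $\mathcal A_k$ be the family of sides of contours of size $k$.

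Write $\#A$ for the number of cells in $A$. Write $\partial A$ for the set of pairs of cells that share a face and have exactly one member in $A$.

We use the relative isoperimetric inequality in boxes whose side lengths differ by a factor of at most two. If a nonempty set $A$ occupies at most half of such a box, then $(\#A)^{1-1/d}\le C\#\partial A$, with the boundary taken inside the box. For a nonempty side, every pair in $\partial A$ contains a cell of $\Gamma$. Therefore
$$\#\partial A\le2dk,\qquad(\#A)^{1-1/d}\le Ck,\qquad\#A\le CNk. \tag{4}$$

If $d\ge2$, a contour of size $k$ lies within distance $Ck/N$ of $x$ or of $x'$. This is trivial for $k\ge N$. For $k<N$, the bounding box of the contour has a path-connected complement in $\mathcal X$, so it must contain one of the two points.

Traversing a spanning tree gives a tour of $\Gamma$ with at most $2k$ steps between touching cells. Also, $\mathcal X\setminus\Gamma$ has at most $2dk$ components. Consequently, the number of pairs $(\Gamma,A)$ with $\Gamma$ of size $k$ is at most
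$$C^k\quad(d\ge2),\qquad 4N\quad(d=1). \tag{5}$$

Let $\mathbf z^A$ be the sample in which $\epsilon_i$ is replaced by $-\epsilon_i$ whenever $x_i\in A$. The terms $o(1)$ below are uniform in $x,x'$.

**Proposition 7** *There is a constant $c_*>0$ such that the following holds with probability $1-o(1)$. If $u(x)u(x')\le0$, then for some $k\ge1$ and $A\in\mathcal A_k$,*
$$F(\mathbf z^A)-F(\mathbf z)\ge c_*kN^{-d}.$$

**Proposition 8** *For each $\eta\in(0,1)$, with probability $1-o(1)$, all $k\ge1$ and $A\in\mathcal A_k$ satisfy*
$$F(\mathbf z^A)-F(\mathbf z)\le\eta kN^{-d}.$$

### 4.2 Proofs

#### 4.2.1 Proof of Proposition 7

**Proof** Let $\Phi_1(z,t)=-tK'(\epsilon-t)$, whose mean over $\epsilon$ is $tV'(t)$. Fix a small $\eta>0$. With probability $1-o(1)$, every contour $\Gamma$ of any size $k$ and every side $A$ of $\Gamma$ satisfy
$$\Delta(\Phi_0,\Gamma)\le\eta kN^{-d},\qquad\Delta(\Phi_1,A)\le\eta(k+\#A)N^{-d}. \tag{6}$$
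This follows from Lemma 6 and (5), where for $d=1$ we use $n/N\to\infty$. Since $V'(\pm a)=0$ and $\kappa\to1$, relation (3) shows that with probability $1-o(1)$ we also have
$$\sup_{\kappa\le s\le1}\int|su\,V'(su)|\,d\rho_{\mathcal X}\le\eta^d. \tag{7}$$
Assume (6), (7) and $u(x)u(x')\le0$.

*Choosing the contour.* We use two Phragmén–Brouwer properties of the cube (see Wilder, 1949, Chapter II). If a finite union of disjoint closed sets separates two points, then one of the sets does. Each component of the complement of a closed connected set has a connected relative boundary.

Let $Z=\{u=0\}$ and $h=2a/L$. The union of the cells at distance at most $h$ from $Z$ meets every path from $x$ to $x'$. By the first property, one of its components $\Gamma$ is a contour. Let $k$ be its size.

Every relative boundary point of $\Gamma$ lies in a cell that was not selected, so its distance from $Z$ exceeds $h$. By the second property, $u$ has a constant nonzero sign on the boundary of each component of $\mathcal X\setminus\Gamma$. Group the components into $A_+$ and $A_-$ according to this sign. One of the two groups has at most $N^d/2$ cells. Suppose that it is $A=A_-$, and define
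$$\beta=\Big(a-\frac L2\operatorname{dist}(\cdot,Z)\Big)_+,\qquad v=\begin{cases}\max\{u,-\kappa u,\beta\}&\text{on }\Gamma,\\-\kappa u&\text{on }A,\\u&\text{elsewhere.}\end{cases}$$
In the other case take $A=A_+$ and use $\min\{u,-\kappa u,-\beta\}$ on $\Gamma$. The estimates are then identical because $V$ is even.

Since $\beta$ vanishes on the relative boundary of $\Gamma$, the function $v$ is continuous. By Lemma 5, $v\in\mathcal D\cap\mathcal U$. We compare the objective of $v$ on $\mathbf z^A$ with that of $u$ on $\mathbf z$. Only inputs in $\Gamma\cup A$ contribute to the difference.

*The gain on $\Gamma$.* The function $\tilde u=\max\{u,-\kappa u\}$ is nonnegative and within $C/L$ of $|u|$. As $V$ increases on $[0,a]$, we have $V(v)\ge V(\tilde u)\ge V(u)-C/L$ on $\Gamma$.

Every cell of $\Gamma$ is within distance $h$ of $Z\cap\Gamma$. A maximal $h$-separated subset of $Z\cap\Gamma$ therefore has at least $ck$ points. The balls in $\mathcal X$ of radius $h/16$ around these points are disjoint and lie in $\Gamma$. On them $|u|\le a/4$ and $v=\beta\ge3a/4$, so
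$$V(v)-V(u)\ge V(3a/4)-V(a/4)>0.$$
Each ball has mass at least $cN^{-d}$. Thus, for large $m$ and a constant $c_1>0$,
$$\int_\Gamma(V(v)-V(u))\,d\rho_{\mathcal X}\ge c_1kN^{-d}.$$
By (6), the empirical gain on $\Gamma$ is at least $(c_1-2\eta)kN^{-d}$.

*The loss on $A$.* A sample point in $A$ loses
$$K(\epsilon-u)-K(\epsilon-\kappa u)=\int_\kappa^1\Phi_1(z,su)\,\frac{ds}s.$$
By (6) and (7), the empirical loss is at most
$$\log(1/\kappa)\Big[\eta(k+\#A)N^{-d}+\min\{\eta^d,\ C\#A\,N^{-d}\}\Big]\le C\eta kN^{-d}.$$
Here we used $\log(1/\kappa)\le C/N$, the bounds (4), and $\min\{\eta^d,y\}\le\eta y^{1-1/d}$. Choosing $\eta$ small proves the claim with $c_*=c_1/2$. ■

#### 4.2.2 Proof of Proposition 8

**Proof** Put $G(A)=mF(\mathbf z^A)$. We must show that $G(A)-G(\emptyset)\le\eta nk$.

Let $A,B$ be sets of cells, and let $\nu$ be the number of inputs in $A\triangle B$. Condition on the inputs, on all $|\epsilon_i|$, and on the signs outside $A\triangle B$. The remaining $\nu$ signs are independent and uniform. Reversing all of them exchanges $G(A)$ and $G(B)$, so the difference has mean zero. Reversing one changes the difference by at most $2$. The bounded differences inequality gives
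$$\mathbb E\big[e^{\lambda(G(A)-G(B))}\mid x_1,\dots,x_m\big]\le e^{\lambda^2\nu/2},\qquad\lambda\in\mathbb R. \tag{8}$$

*The case $d\le2$.* Let $w_N=\sqrt N$ for $d=1$ and $w_N=(\log N)^{3/4}$ for $d=2$. The condition $L/L_c\to0$ gives $w_N=o(\sqrt n)$. For independent standard Gaussian variables $\omega_Q$ indexed by cells, we claim that
$$\mathbb E\max_{A\in\mathcal A_k}\sum_{Q\in A}\omega_Q\le Ckw_N. \tag{9}$$
For $d=1$, a side is the union of an initial and a final segment, and (9) follows from Doob's inequality.

For $d=2$, Ding and Wirth (2023, Proposition 2.2 and equation (11) of the arXiv version) prove that
$$\mathbb E\max_B\frac{|\sum_{Q\in B}\omega_Q|}{\#\partial_{\mathbb Z^2}B}\le C(\log N)^{3/4}.$$
The maximum is over connected subsets of the $N\times N$ box, and the edge boundary is taken in $\mathbb Z^2$. By summing over the components of $A$, it suffices to check that $\#\partial_{\mathbb Z^2}A\le9\#\partial A$.

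If $A$ contains no full row or column, then each row or column meeting $A$ contains a pair of $\partial A$ and contributes at most two additional edges. If $A$ contains a full row, then at least $N/2$ columns contain a pair of $\partial A$, while there are at most $4N$ additional edges. A full column is handled in the same way. This proves (9).

With probability $1-o(1)$ every cell contains at most $Cn$ inputs. Given such inputs, (8) says that $G/\sqrt{Cn}$ has sub-Gaussian increments for the metric $\sqrt{\#(A\triangle B)}$. This is the canonical metric of the Gaussian process in (9). Talagrand's comparison theorem (see Vershynin, 2018, Theorems 8.5.5 and 8.6.1) then gives, with conditional probability at least $1-2e^{-t^2}$,
$$\max_{A\in\mathcal A_k}\big(G(A)-G(\emptyset)\big)\le C\sqrt n\,\big(kw_N+t\operatorname{diam}\mathcal A_k\big).$$
For $d=1$ the diameter is at most $\sqrt N$, and we take $t=c\eta k\sqrt{n/N}$. For $d=2$ it is at most $Ck$ by (4), and we take $t=c\eta\sqrt n$. In both cases the right-hand side is at most $\eta nk$ for large $m$. The failure probabilities, summed over $k\le N^d$, tend to zero.

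*The case $d\ge3$.* Now $n$ may grow arbitrarily slowly, so we average (8) over the binomial variable $\nu$. This gives
$$\mathbb Ee^{\lambda(G(A)-G(B))}\le e^{C\lambda^2n\#(A\triangle B)},\qquad0\le\lambda\le1. \tag{10}$$
For $A\in\mathcal A_k$ and $0\le j\le\log_2N$, let $A_j$ be the union of the dyadic blocks of side $2^j$ cells in which $A$ has a strict majority. Then $A_0=A$ and $A_{\log_2N}=\emptyset$. Isoperimetry in each block gives $\#(A\triangle A_j)\le C2^jk$.

Call two blocks sharing a face a *discordant pair* if exactly one lies in $A_j$. By isoperimetry, their union contains at least $c2^{j(d-1)}$ pairs of $\partial A$. There are thus at most $q_j=\lfloor Ck2^{-j(d-1)}\rfloor$ discordant pairs, and each contains a cell of the contour. These pairs determine $A_j$ up to complementation. If $q_j=0$, then $A_j=\emptyset$, because $\#A\le N^d/2$.

To count the nonempty possibilities for $A_j$, mark a contour cell in each discordant pair, repeating marks to obtain exactly $q_j$. List the marks in the order of the tour. Starting from the cell of $x$ or $x'$, the list is described by $q_j$ vectors in $\mathbb Z^d$ of total $\ell^1$ length at most $Ck$. There are at most $(C(1+k/q_j))^{dq_j}$ such lists, and each mark belongs to at most $2d$ block pairs. Hence the number of possible $(A_j,A_{j+1})$ is at most
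$$\exp\{C(j+1)k4^{-j}\}.$$

For each possibility, (10) with $\lambda=c\eta2^{-5j/4}$ gives
$$\operatorname{Prob}\big\{G(A_j)-G(A_{j+1})>\tfrac17\eta nk2^{-j/4}\big\}\le\exp\{-c\eta^2nk2^{-3j/2}\}.$$
Since $n\to\infty$, this absorbs the number of possibilities. Only levels with $q_j\ge1$ contribute, and for those $k2^{-3j/2}\ge ck^{1/4}$. The total failure probability is therefore at most
$$\sum_{k\ge1}C\log(2k)\,e^{-c\eta^2nk^{1/4}}=o(1).$$
Summing the increments and using $\sum_j2^{-j/4}<7$ finishes the proof. ■

#### 4.2.3 Proof of Theorem 2

**Proof** Propositions 7 and 8, with $\eta<c_*$, show that $\operatorname{Prob}\{u(x)u(x')\le0\}\to0$ uniformly in $x,x'$. Integrating over both points gives
$$\mathbb E\big[\rho_{\mathcal X}(u\ge0)\,\rho_{\mathcal X}(u\le0)\big]\to0.$$
The larger factor is at least $1/2$, so the smaller tends to zero in probability. Together with (3), this proves the theorem. ■

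## 5. Deriving the Weak Consistency

Here $d\le2$ and $L\ge L_c$, and the Two-Branch Assumption is not needed. Fix a measurable function $\psi(x,\epsilon)$ that is odd in $\epsilon$ and bounded by $1$, and put
$$\mu(v)=\int\psi(z)K(\epsilon-v(x))\,d\rho.$$
This functional is odd in $v$. The main step is to show that it nearly vanishes at $u$.

**Proposition 9** *We have $\mathbb E|\mu(u)|\le C(L_c/L)^{d/4}+o(1)$.*

### 5.1 Tilting the Noise

For a measurable function $g$ of $x$ with $\|g\|_\infty\le1/2$, let $d\rho_g=(1+g\psi)\,d\rho$. This is a probability measure with marginal $\rho_{\mathcal X}$. Let $\Psi(g)$ be the expectation of $F$ under $\rho_g^m$. We write $|T|$ for Lebesgue measure and $t_-=\max\{-t,0\}$.

The first lemma shows that a tilt with a random sign has only a second order effect.

**Lemma 10** *If $\|g\pm\theta1_T\|_\infty\le1/2$, then*
$$\tfrac12\Psi(g+\theta1_T)+\tfrac12\Psi(g-\theta1_T)\le\Psi(g)+C\theta^2\sqrt m\,|T|^{3/2}.$$

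**Proof** Let $\phi(t)=\Psi(g+t1_T)$ for $|t|\le\theta$, and let $\mathbb E_t$ denote the corresponding expectation. Differentiating the product density gives
$$\phi''(t)=\sum_i\mathbb E_t\Big[F\,\xi_i\sum_{j\ne i}\xi_j\Big],\qquad\xi_i=\frac{1_T\psi}{1+(g+t1_T)\psi}(z_i).$$
The $\xi_i$ are independent and centered, with $\mathbb E_t|\xi_i|\le C|T|$ and $\mathbb E_t\xi_i^2\le C|T|$.

Let $F_i$ be the optimal value with the $i$th summand deleted. It does not depend on $z_i$, so $F$ may be replaced by $F-F_i$ in the $i$th term. Since $|F-F_i|\le1/m$, we obtain $|\phi''(t)|\le C|T|\sqrt{m|T|}$. Taylor's formula gives the claim. ■

The second lemma shows that the sign of a tilt can be reversed on a region at a cost determined by its boundary.

**Lemma 11** *Let $\chi:\mathbb R^d\to\{\pm1\}$ be measurable and locally constant outside a nonempty closed set $\Sigma$. Then*
$$\Psi(g\chi)\le\Psi(g)+C/L+C\big|\{x\in\mathcal X:\operatorname{dist}(x,\Sigma)\le4M/L\}\big|.$$

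**Proof** If $\mathbf z$ has law $\rho_{g\chi}^m$, then $\mathbf z'=\{(x_i,\chi(x_i)\epsilon_i)\}$ has law $\rho_g^m$. Let $u\in\mathcal D\cap\mathcal U$ be optimal for $\mathbf z$. Take $u$ where $\chi=1$ and $-\kappa u$ where $\chi=-1$, and clip the result between $\pm\frac L2\operatorname{dist}(\cdot,\Sigma)$. The function $v$ so obtained is continuous, and it belongs to $\mathcal D$ by Lemma 5.

At distance greater than $4M/L$ from $\Sigma$ no clipping occurs, and there $K(\chi\epsilon-v)\ge K(\epsilon-u)-C/L$. Every other sample point loses at most $1$. Taking expectations proves the lemma. ■

We next construct a sum of randomly signed tilts that becomes positive on average after a cheap reversal.

**Lemma 12** *For large $m$ there is a number $S\ge cm^{-1/2}(L/L_c)^{d/2}$ with the following property. For each $\delta\in(0,1]$ there are random functions $g,\chi$, with $\|g\|_\infty\le1/2$ and $\chi\in\{\pm1\}$, and a number $\bar g\ge c\delta S$, such that*
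$$\mathbb E[g(x)\chi(x)]=\bar g,\qquad\mathbb E|g(x)|\le\delta S\qquad(x\in\mathcal X), \tag{11}$$
$$\mathbb E\Psi(\pm g\chi)\le\Psi(0)+CS\big(\delta^2+(L_c/L)^{d/2}\big). \tag{12}$$

**Proof** In both dimensions we use an ordered family of independent uniform signs $s_I$ and sets $T_I$. Each $T_I$ has deterministic measure and depends only on earlier signs. Put
$$g=\sum_I\frac{\delta s_I}{\sqrt{m|T_I|}}1_{T_I},\qquad S=\sum_I\sqrt{|T_I|/m}.$$
Provided that all partial sums are bounded by $1/2$, applying Lemma 10 to one sign at a time gives
$$\mathbb E\Psi(\pm g)\le\Psi(0)+C\delta^2S. \tag{13}$$
The same bound holds for every translate of $g$.

*The case $d=1$.* Let the $T_I$ partition $[0,1]$ into $J=\lceil L/\sqrt m\rceil$ equal intervals. Set $\chi=s_I$ on $T_I$ and $\chi=1$ elsewhere. Then $S=\sqrt{J/m}\to0$ and $g\chi=|g|=\delta S$ on $\mathcal X$. The cost in Lemma 11 is at most $CJ/L\le CS(L_c/L)^{1/2}$. This proves (11) and (12).

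*The case $d=2$.* Let $J=\lfloor\frac14\log_2m\rfloor$. Let $I$ range over the dyadic subintervals of $[0,1]$ of lengths $2^{-l}$, $1\le l\le J$, in order of decreasing length. Define
$$\Lambda_I(t)=J^{-1/2}\operatorname{dist}(t,\mathbb R\setminus I),\qquad\zeta_l=\sum_{|I|\ge2^{-l}}s_I\Lambda_I,\qquad\zeta_0=0.$$
For $|I|=2^{-l}$, set
$$T_I=\{(t,y):|y-\zeta_{l-1}(t)|<\Lambda_I(t)\}.$$
Then $|T_I|=2\int\Lambda_I=J^{-1/2}4^{-l}/2$, and hence
$$S=J^{3/4}/\sqrt{2m}\asymp1/L_c.$$
As $L\le\sqrt m$, this gives the stated lower bound on $S$. Sets of the same level are disjoint, so the partial sums of $g$ are bounded by $CJ^{1/4}2^J/\sqrt m\to0$.

Let $\chi=1$ on and below the graph of $\zeta_J$, and $\chi=-1$ above it. The derivatives $\Lambda_I'$ are orthogonal, so $\int_0^1(\zeta_J')^2=1$. The graph thus consists of a curve of length at most $\sqrt2$ and two half-lines. For every translate of $\chi$, the cost in Lemma 11 is at most $C/L\le CS\,L_c/L$. Together with (13), this gives (12) for every common translate of $g$ and $\chi$.

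It remains to arrange (11). Fix $I$ of level $l$, and let $R=\zeta_J-\zeta_l$. This function is independent of $s_I$, and
$$\int_I|R|\le\sum_{l'>l}2^{l'-l}J^{-1/2}4^{-l'}/4\le\int\Lambda_I.$$
For $t\in I$, the integral of $s_I\chi$ over the vertical section of $T_I$ is twice the value of $\Lambda_I+s_IR$ clipped to $[-\Lambda_I,\Lambda_I]$. It is therefore at least $2\Lambda_I-2(s_IR)_-$. Consequently
$$\mathbb E\Big[s_I\int_{T_I}\chi\Big]\ge2\int\Lambda_I-\mathbb E\int_I|R|\ge\frac{|T_I|}2.$$
Summing over $I$ gives $\mathbb E\int_{\mathbb R^2}g\chi\ge\delta S/2$. Also $\int_{\mathbb R^2}|g|\le\delta S$.

Finally, translate $g$ and $\chi$ by one independent vector, uniform on $[-2,2]^2$. Before translation, $g$ is supported in $[0,1]\times[-1,1]$, which lies in $x+[-2,2]^2$ for every $x\in\mathcal X$. So (11) holds with $\bar g=\frac1{16}\mathbb E\int g\chi$. ■

### 5.2 Proofs

#### 5.2.1 Proof of Proposition 9

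**Proof** Draw $\mathbf z$ from $\rho^m$, and independently draw $(g,\chi)$ from Lemma 12. For each choice of sign, put $\gamma=\pm g\chi\psi$. Form $\mathbf z^\pm$ by reversing each $\epsilon_i$ independently with probability $\gamma(z_i)_-$.

Since $\gamma$ is odd in $\epsilon$, a point of $\mathbf z^\pm$ has density $1-\gamma_-+(-\gamma)_-=1+\gamma$ with respect to $\rho$. Thus, given $(g,\chi)$, the sample $\mathbf z^\pm$ has law $\rho^m_{\pm g\chi}$. Define
$$W_\pm(\mathbf z)=\mathbb E[F(\mathbf z^\pm)\mid\mathbf z]-F(\mathbf z).$$
The means of $W_\pm$ are bounded above by (12). Changing one point of $\mathbf z$ changes $W_\pm$ by at most $2/m$, so the Efron–Stein inequality gives $\operatorname{var}(W_\pm)\le2/m$. Using the lower bound on $S$, we conclude that
$$\mathbb E\max\{W_+,W_-\}\le CS\big(\delta^2+(L_c/L)^{d/2}\big). \tag{14}$$

For a lower bound, use the original maximizer $u$ as a competitor on $\mathbf z^\pm$. Let $q_\pm(z)=\mathbb E[\gamma(z)_-]$, where the expectation is over $(g,\chi)$. Then
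$$W_\pm\ge\frac1m\sum_iq_\pm(z_i)\big[K(-\epsilon_i-u(x_i))-K(\epsilon_i-u(x_i))\big].$$
The functions $q_\pm$ are deterministic. By (11), they are bounded by $\delta S$ and satisfy
$$q_\pm(x,-\epsilon)-q_\pm(x,\epsilon)=\pm\bar g\,\psi(x,\epsilon).$$
By symmetry of the noise, the population version of the last sum, at any $v$, is $\pm\bar g\mu(v)$. Lemma 6, applied after division by $\delta S$, gives
$$W_\pm\ge\pm\bar g\mu(u)-\delta S\Delta_\pm,\qquad\Delta_\pm\ge0,\quad\mathbb E\Delta_\pm=o(1),$$
uniformly in $\delta$. Combining this with (14) and $\bar g\ge c\delta S$ yields
$$\mathbb E|\mu(u)|\le C\delta+C\delta^{-1}(L_c/L)^{d/2}+o(1).$$
Take $\delta=(L_c/L)^{d/4}$. ■

#### 5.2.2 Proof of Theorem 3

**Proof** Since $u$ is bounded, it suffices to treat $|\varphi|\le1$. For an odd polynomial $P$, let
$$b_P(x,t)=\int P(e)K(e-t)p_x(e)\,de,$$
which is odd in $t$. We claim that, for each $x$, the function $t\mapsto t$ is a uniform limit on $[-2M,2M]$ of such functions.

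Otherwise, by the Hahn–Banach theorem, some finite signed measure $\tau$ on this interval annihilates all $b_P(x,\cdot)$ but not $t$. Passing to its odd part, we may take $\tau$ odd. Then $K*\tau$ is odd and is orthogonal to all odd polynomials in $L^2(p_x)$. It therefore vanishes on a set of positive Lebesgue measure, and hence everywhere by analyticity. The Fourier transform of $K$ has no zeros, so $\tau=0$. This contradiction proves the claim.

Fix $\eta>0$, and enumerate the odd polynomials with rational coefficients as $P_1,P_2,\dots$. Let $j(x)$ be the least index with $\sup_{|t|\le2M}|b_{P_j}(x,t)-t|\le\eta$. This index is finite and measurable. Choose $j_0$ with $\rho_{\mathcal X}(j>j_0)\le\eta$, and set
$$\psi(x,\epsilon)=\varphi(x)1_{\{j(x)\le j_0\}}P_{j(x)}(\epsilon).$$
This function is bounded for $|\epsilon|\le M_0$ and does not depend on $m$. Proposition 9, applied to a multiple of it, gives $\mathbb E|\mu(u)|\to0$. Moreover $|\mu(u)-\langle u,\varphi\rangle|\le(1+2M)\eta$. Since $\eta$ is arbitrary, the theorem follows. ■

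#### 5.2.3 Proof of Corollary 4

**Proof** For fixed $r$, apply Theorem 3 to the indicator of each grid cube divided by the design density. This gives $\|\Pi_ru\|_\infty\to0$ in probability. Since $\|\Pi_rf_\rho-f_\rho\|_\infty\le L_0\sqrt d/r$, a diagonal choice of $r_m$ proves (i).

For (ii), relation (3) says that $u-a(2\cdot1_{\{u>0\}}-1)$ tends to zero in norm. Hence $\|u\|\to a$, and Theorem 3 with $\varphi=1_E$ gives the second limit. ■

## 6. Extension to Other Robust Loss Functions

The proofs used the Gaussian form of $K$ only in Subsection 5.2.2. Everywhere else it is enough that $K:\mathbb R\to[0,1]$ is even, is nonincreasing on $[0,\infty)$, and has a Lipschitz derivative. Tukey's biweight loss, for which $K(t)=(1-t^2/\sigma^2)_+^3$, is an example.

**Corollary 13** *For any such $K$ satisfying the Two-Branch Assumption, Theorems 2 and 3 and Corollary 4 hold with the same $L_c$.*

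**Proof** Only Theorem 3 needs a new argument. For $|\varphi|\le1$, take $\psi=\varphi(x)\operatorname{sign}(\epsilon)$. Then $\mu(u)=\langle b(u),\varphi\rangle$, where $b(t)=\mathbb E[\operatorname{sign}(\epsilon)K(\epsilon-t)]$ is odd and Lipschitz. Furthermore,
$$b(a)=V(a)-\mathbb EK(|\epsilon|+a)\ge V(a)-V(0)>0.$$
By (3), $\|b(u)-b(a)u/a\|\to0$ in probability. Proposition 9 now gives $\langle u,\varphi\rangle\to0$. ■

## 7. Concluding Remarks

When a small scale parameter splits the target of MCCR into two branches, the estimator stays at distance $a$ from $f_\rho$ in both regimes. Below the critical capacity, this error is a constant offset that averaging cannot remove. In dimensions one and two, a larger hypothesis space turns it into an oscillation that averaging does remove. In higher dimensions no Lipschitz constant $L=o(m^{1/d})$ has this effect.

We have located the transition up to constant factors and have not described the window $L\asymp L_c$. The results concern global minimizers over Lipschitz balls. The corresponding questions for kernel penalties, and for the stationary points found by iteratively reweighted least squares, remain open.

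## References

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

J. Bricmont and A. Kupiainen. Phase transition in the 3d random field Ising model. *Communications in Mathematical Physics*, 116:539–572, 1988.

Y.-C. Chen, C. R. Genovese, R. J. Tibshirani, and L. Wasserman. Nonparametric modal regression. *Annals of Statistics*, 44:489–514, 2016.

P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal*, 172, 2023. arXiv:2011.08768.

J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. *Communications on Pure and Applied Mathematics*, 77, 2024. arXiv:2110.04531.

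N. Dirr and E. Orlandi. Unique minimizer for a random functional with double-well potential in dimension 1 and 2. *Communications in Mathematical Sciences*, 9, 2011.

Y. Feng. New insights into learning with correntropy based regression. *Neural Computation*, 33, 2021. arXiv:2006.11390.

Y. Feng, J. Fan, and J. A. K. Suykens. A statistical learning approach to modal regression. *Journal of Machine Learning Research*, 21, 2020. arXiv:1702.05960.

Y. Feng, X. Huang, L. Shi, Y. Yang, and J. A. K. Suykens. Learning with the maximum correntropy criterion induced losses for regression. *Journal of Machine Learning Research*, 16:993–1034, 2015.

Y. Feng and Y. Ying. Learning with correntropy-induced losses for regression with mixture of symmetric stable noise. *Applied and Computational Harmonic Analysis*, 48, 2020. arXiv:1803.00183.

D. S. Fisher, J. Fröhlich, and T. Spencer. The Ising model in a random magnetic field. *Journal of Statistical Physics*, 34:863–870, 1984.

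J. Z. Imbrie. The ground state of the three-dimensional random-field Ising model. *Communications in Mathematical Physics*, 98:145–176, 1985.

Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 35:1399–1401, 1975.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

T. Ried and C. Wagner. Large scale regularity and correlation length for almost length-minimizing random curves in the plane. arXiv:2412.17625, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. L. Wilder. *Topology of Manifolds*. American Mathematical Society, 1949.
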